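# Measuring the Discrepancy of a Parametric Model under Partially Ordered Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the Bahadur representation of estimators of the $L^2$-distance between a regression function on $\mathbb R^d$ and a parametric family, when responses may influence other covariates along a known partial order. The regression function is $s$-Hölder. Each error has mean zero and bounded variance given its own covariate and the observations that it cannot influence. The covariates are otherwise arbitrary. For every sequence of partial orders we find a critical smoothness $s^*\in[d/4,d/2]$, expressed through the largest unions of chains. A local polynomial estimator has remainder $o(n^{-1/2})$ uniformly if $s>s^*$, and no estimator does if $s<s^*$ and the weight function is constant. For example, $s^*=3d/8$ on a three-dimensional lattice. For $s<d/2$ we give finite-sample bounds on the remainder, which match up to constants for delayed feedback. A separate argument covers strongly mixing errors when $s>d/2$.

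KEY WORDS: Bahadur representation; Chains and antichains; Goodness-of-fit; Minimax lower bound; Model misspecification; Panel data; Predetermined covariates.

Short title: Discrepancy under Feedback

## 1 Introduction

A parametric regression model is seldom exactly right, so it is useful to know how far it lies from the true regression function. The squared $L^2$-distance between the two can be estimated at the root-$n$ rate if the regression function is smooth enough. How much smoothness is enough depends on how the data arise. In panels, sequential experiments and unilateral spatial models, some responses feed into the covariates of other observations. The aim of this paper is to compute what each such pattern of feedback costs.

The distance underlies the test of Härdle and Mammen (1993) and the nonparametric coefficient of determination of Doksum and Samarov (1995). El Ghouch, Genton and Bouezmarni (2010), hereafter EGB, obtained a Bahadur representation with remainder $o_p(n^{-1/2})$ for a local polynomial estimator of it. They assume Hölder smoothness $s>d/2+1$, several bounds on densities, and strong mixing at a rate that grows with $d$. For i.i.d. data the critical smoothness is $d/4$; see Robins et al. (2008, 2009). Liu et al. (2017), Newey and Robins (2018) and McClean et al. (2024) reach this value without smoothness of the design density, under conditions such as two-sided bounds on that density. Cai et al. (2009) treat variance estimation on regular grids. Aronow and Lopatto (2026) and Dobriban et al. (2026) treat i.i.d. data with constant conditional variance. Feedback is known to make linear and kernel regression harder; see Lattimore (2023) and Mikusheva and Sølvsten (2023). Lin et al. (2023) grade its effect in a linear model by the number of adaptively chosen coordinates.

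We describe feedback by a known partial order on the observations. Each error is assumed to be conditionally centred, with bounded conditional variance, given its covariate and the observations it cannot influence. We assume no density, stationarity or mixing. If $c_k$ is the largest number of observations covered by $k$ chains, the critical smoothness for a uniform Bahadur representation turns out to be

$$
s^*=\frac d2\,\limsup_{n\to\infty}\ \max_{\sqrt n\le k\le n}\frac{\ln(c_k/\sqrt n)}{\ln k}. \tag{1}
$$

Sufficiency holds for any bounded weight function on the unit cube, and necessity is proved for the constant one. The value is $d/4$ for the empty order and $d/2$ for a total order. Our contribution is the formula for every order between these extremes, which to our knowledge is new. It comes from a duality. Chains allow the covariates to hide misspecification, antichains allow the bias to be removed, and a theorem of Greene (1976) shows that the two effects balance. Because EGB allow serially correlated errors, we add a short argument that recovers their representation in their setting for every $s>d/2$, with no assumption on densities.

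Several tools are borrowed. Multiplying residuals from two disjoint subsamples is the double cross-fitting of Newey and Robins (2018). Bounding out-of-sample leverage through in-sample leverage is familiar from Forster and Warmuth (2002). The determinant bound for ridge regression goes back to Lai and Wei (1982). The lower bound combines the usual prior of randomly signed bumps with the innovations representation of filtering theory (Kailath, 1968).

Section 2 defines the model and the estimator, and Section 3 states the results. Section 4 gives examples and treats the inadequacy index. The proofs of the main results are in the Appendix.

## 2 Estimation Procedure

### 2.1 Problem setting

We observe $(X_t,Y_t)\in\mathbb R^d\times\mathbb R$ for $t\in I=\{1,\dots,n\}$, with $Y_t=m(X_t)+\epsilon_t$. The set $I$ carries a known strict partial order $\prec$, where $t\prec u$ means that $Y_t$ may influence observation $u$. Put

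$$
\mathcal F_t=\sigma\big(X_t;\ (X_u,Y_u):u\ne t,\ t\not\prec u\big).
$$

The errors will be centred given $\mathcal F_t$. For the empty order this covers i.i.d. samples and fixed designs with independent errors. For the order of time it says that the errors are martingale differences.

A *chain* is a set of pairwise comparable indices, and an *antichain* is a set of pairwise incomparable ones. The *height* of $J\subset I$ is the size of its longest chain. Let $c_k(J)$ be the largest size of a union of $k$ chains in $J$, and let $c_k=c_k(I)$. The theorem of Greene (1976) states that, for every finite partially ordered set $J$ and every integer $k\ge1$,

$$
c_k(J)=\min\sum_A\min(|A|,k), \tag{2}
$$

where the minimum is over all partitions of $J$ into antichains $A$.

For $s>0$ let $p=\lceil s\rceil-1$. The class $\mathcal H(s,L)$ consists of the functions on $[0,1]^d$ whose derivatives of order $0,\dots,p$ are bounded by $L$, and whose derivatives of order $p$ are $(s-p)$-Hölder with constant $L$. We write

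$$
\tau=\frac{2s}{d},\qquad \Gamma=\max_{k\ge1}\ \min\{k,\ c_kk^{-\tau}\},\qquad \gamma_n=\frac{\Gamma}{\sqrt n}. \tag{3}
$$

Taking $k=1$ and $k=n$ shows that $\Gamma\ge\max(1,n^{1-\tau})$.

### 2.2 The parameter of interest

Let $\{m(\theta,\cdot):\theta\in\Theta\}$ be a finite-dimensional family and $\varphi$ a known weight function. Write $\Delta(\theta,x)=m(x)-m(\theta,x)$ and $Y_t(\theta)=Y_t-m(\theta,X_t)$. The discrepancy is $T(\theta^*)$, where $\theta^*$ minimizes

$$
T(\theta)=n^{-1}\sum_t\mathbb E[\Delta^2(\theta,X_t)\varphi^2(X_t)].
$$

Let $\hat\theta$ minimize $S_n^2(\theta)=n^{-1}\sum_tY_t^2(\theta)\varphi^2(X_t)$. The linear term in Theorem 1 of EGB is $\Lambda_n(\theta^*)$, where

$$
\Lambda_n(\theta)=n^{-1}\sum_t\big[2Y_t(\theta)\Delta(\theta,X_t)-\Delta^2(\theta,X_t)\big]\varphi^2(X_t).
$$

Its mean is $T(\theta)$. Since $Y_t(\theta)=\Delta(\theta,X_t)+\epsilon_t$,

$$
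\Lambda_n(\theta)=S_n^2(\theta)-n^{-1}Q(I),\qquad Q(J)=\sum_{t\in J}\epsilon_t^2\varphi^2(X_t). \tag{4}
$$

The task is therefore to estimate $Q(I)$. This can be done separately on the pieces of any partition of $I$.

### 2.3 Two local polynomial smoothers

At level $j\ge0$, partition $[0,1]^d$ into $2^{jd}$ dyadic cubes. On each cube take the $q=\binom{p+d}{d}$ monomials of degree at most $p$, in coordinates rescaled to $[0,1]^d$, and extend them by zero. Let $\psi_j(x)\in\mathbb R^{q2^{jd}}$ list these functions, so that $\|\psi_j(x)\|^2\le q$. Put $y_t=\varphi(X_t)Y_t$.

The first smoother is a ridge regression. For a feature map $\Phi$ and $\lambda>0$, let

$$
\mathrm{RSS}(J,\Phi,\lambda)=\sum_{t\in J}\big(y_t-\varphi(X_t)\langle\hat\beta,\Phi(X_t)\rangle\big)^2,
$$

where $\hat\beta$ minimizes this sum plus $\lambda\|\beta\|^2$. Let $j_1$ be the smallest nonnegative integer with $2^{j_1(2s+d)}\ge|J|$, and define

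$$
\hat Q_1(J)=\mathrm{RSS}\big(J,(2^{-js}\psi_j)_{0\le j\le j_1},1\big).
$$

The second smoother multiplies two residuals. Let $S$ be a set of indices whose covariates lie in one cube of level $j$, and put $v_t=\varphi(X_t)\psi_j(X_t)$. Split $S$ into disjoint sets $S_1$ and $S_2$. For $t\in S$ and $i=1,2$, let $a_{t,i}$ be the shortest vector supported on $S_i\setminus\{t\}$ such that

$$
\sum_ua_{t,i}(u)v_u=v_t .
$$

Put $\rho_{t,i}=\|a_{t,i}\|^2$, with $\rho_{t,i}=\infty$ if there is no such vector. We use the split that minimizes $\sum_{t,i}\rho_{t,i}/(1+\rho_{t,i})$, where $\infty/\infty=1$ and ties are broken by a fixed rule. An index $t$ is *resolved* if $\rho_{t,1}\le1$ and $\rho_{t,2}\le1$. It then receives the score

$$
\Big(y_t-\sum_ua_{t,1}(u)y_u\Big)\Big(y_t-\sum_ua_{t,2}(u)y_u\Big).
$$

Now let $J\subset I$ and $K\ge1$. The $b$th *layer* of $J$ consists of those $t\in J$ for which the longest chain of $J$ ending at $t$ has $b$ elements. Each layer is an antichain and is treated separately, as follows.

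1. Discard the indices whose covariates lie outside the unit cube.
2. Score the resolved indices in every cube of level $j_2=\lfloor d^{-1}\log_2K\rfloor$.
3. Repeat at level $j_2-1$ using only the unresolved indices, and continue down to level $0$.
4. Give each remaining index the score $y_t^2$.

The sum of all scores over all layers is $\hat Q_2(J,K)$.

### 2.4 The estimator of $T(\theta^*)$

For $s<d/2$ we partition $I$ by a procedure that does not use the data. Start with $R=I$. At step $i=1,2,\dots$, put

$$
r_i=|R|,\qquad k_i=\big\lfloor\{r_i/(2\Gamma)\}^{1/\tau}\big\rfloor .
$$

If $k_i\le\Gamma$, set $I_0=R$ and stop. Otherwise take a partition of $R$ that attains (2) for $k=k_i$. Let $I_i$ be the union of its antichains with at least $k_i$ elements, and remove $I_i$ from $R$. With $K_i=\min\{k_i,(r_ik_i)^{1/(1+2\tau)}\}$, define

$$
\hat Q=\hat Q_1(I_0)+\sum_{i\ge1}\hat Q_2(I_i,K_i),\qquad T_n(\theta)=S_n^2(\theta)-n^{-1}\hat Q. \tag{5}
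$$

For $s>d/2$ we take $\hat Q=\hat Q_1(I)$. The estimator of the discrepancy is $T_n(\hat\theta)$. By (4), the remainder $T_n(\theta)-\Lambda_n(\theta)$ does not depend on $\theta$.

## 3 Main Results

ASSUMPTIONS (A)

(A1) $\Theta$ contains a ball of fixed radius around $\theta^*$ on which $\theta\mapsto m(\theta,x)$ is twice continuously differentiable. The function and these derivatives are bounded there, uniformly in $n$ and in $x\in\{\varphi\neq0\}$.

(A2) $|\varphi|\le1$, and $\varphi$ vanishes outside $[0,1]^d$.

(A3) The restriction of $m$ to $[0,1]^d$ belongs to $\mathcal H(s,L)$.

(A4) $\mathbb E(\epsilon_t\mid\mathcal F_t)=0$ and $\mathbb E(\epsilon_t^2\mid\mathcal F_t)\le\sigma^2$ for every $t$.

Let $\mathcal P$ be the class of laws of the sample that satisfy (A3) and (A4), for fixed $L,\sigma>0$. The covariates may be discrete, singular, trending or strongly dependent, and the errors may be heteroscedastic. The estimator uses $s$ and $\prec$, but not $L$ or $\sigma$. Unless stated otherwise, the positive constants $c$, $C$ and $n_0$ depend only on $(d,s,L,\sigma)$. In particular they do not depend on the order.

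The first lemma shows that estimating $\theta^*$ has only a quadratic effect.

LEMMA **1** *Under (A1), if $\hat\theta-\theta^*=o_p(1)$ and $n^{-1}\sum_t(1+|Y_t|)\varphi^2(X_t)=O_p(1)$, then*

$$
S_n^2(\hat\theta)=S_n^2(\theta^*)+O_p(\|\hat\theta-\theta^*\|^2).
$$

The second gives the accuracy of the two smoothers.

LEMMA **2** *Assume (A2)–(A4), and let $J\subset I$ be nonrandom.*

*(a) For every $s>0$, $\ \mathbb E|\hat Q_1(J)-Q(J)|\le C|J|^{1/(1+\tau)}$.*

*(b) Let $s<d/2$ and $1\le w\le r$. Suppose that $|J|\le r$ and that $J$ has height at most $r/w$. Put $K=\min\{w,(rw)^{1/(1+2\tau)}\}$ and $G=rw^{-\tau}$. Then*

$$
\mathbb E|\hat Q_2(J,K)-Q(J)|\le C\big\{G+(r^\tau G)^{1/(1+2\tau)}\big\}.
$$

Call $w=n/c_1$ the *mean width* of the order. For $b>0$, call the order *$b$-balanced* if $c_{\lceil w\rceil}\ge bn$. We can now state the finite-sample result.

THEOREM **1** *Let $0<s<d/2$, let $\prec$ be any partial order on $I$, and fix $\theta\in\Theta$.*

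*(i) Under (A2), the estimator (5) satisfies*

$$
\sup_{\mathcal P}\ \sqrt n\,\mathbb E|T_n(\theta)-\Lambda_n(\theta)|\le C\big\{\gamma_n\ln(2n)+\gamma_n^{1/(1+2\tau)}\big\}.
$$

*(ii) Let $\varphi$ be the indicator of $[0,1]^d$ and let $n\ge n_0$. Every statistic $\tilde T$ satisfies*

$$
\sup_{\mathcal P}\ P\big(\sqrt n\,|\tilde T-\Lambda_n(\theta)|\ge c\gamma_n\big)\ge1/4 .
$$

*This remains true if the supremum is restricted to laws with $X_t\in[0,1]^d$ and $\mathbb E\,m(X_t)=0$ for all $t$.*

*(iii) If the order is $b$-balanced, then, with constants that also depend on $b$,*

$$
\gamma_n\asymp\sqrt n\,\big\{\max(w,n^{1/(1+\tau)})\big\}^{-\tau}.
$$

*In that case the bound in (i) holds without the logarithm, for an estimator that applies a single smoother to all of $I$.*

*(iv) Suppose that $t\prec u$ if and only if $u-t\ge D$, for an integer $1\le D\le n$. This order is $\tfrac12$-balanced with $w\asymp D$, and (ii) holds with $\gamma_n$ replaced by $\gamma_n+\gamma_n^{1/(1+2\tau)}$. The upper bound in (iii) is then sharp up to constants.*

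Theorem 1 determines when the representation is possible.

THEOREM **2** *For each $n$ let $\prec_n$ be any partial order on $\{1,\dots,n\}$, and define $s^*$ by (1). Then $d/4\le s^*\le d/2$, and the following statements hold.*

*(i) Let $s>s^*$ and assume (A2). If $s=d/2$, build the estimator with any smoothness in $(s^*,d/2)$. Then, for some $\varepsilon>0$,*

$$
\sup_{\mathcal P}\mathbb E|T_n(\theta)-\Lambda_n(\theta)|=O(n^{-1/2-\varepsilon}).
$$

*Along any sequence of laws in $\mathcal P$ for which (A1) holds and $\hat\theta-\theta^*=o_p(n^{-1/4})$,*

$$
T_n(\hat\theta)=n^{-1}\sum_{t=1}^n\big[2Y_t(\theta^*)\Delta(\theta^*,X_t)-\Delta^2(\theta^*,X_t)\big]\varphi^2(X_t)+o_p(n^{-1/2}). \tag{6}
$$

*(ii) Let $s<s^*$ and let $\varphi$ be the indicator of $[0,1]^d$. There is $\varepsilon>0$ such that, for infinitely many $n$, every statistic $\tilde T$ and every $\theta$ satisfy*

$$
\sup_{\mathcal P}P\big(|\tilde T-\Lambda_n(\theta)|\ge n^{-1/2+\varepsilon}\big)\ge1/4 .
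$$

*For the family of constants $m(\theta,x)=\theta$, $\theta\in[-1,1]$, the same holds with $\Lambda_n(\theta^*)$ in place of $\Lambda_n(\theta)$.*

REMARK **1**

- *For general orders, the bounds in Theorem 1 agree up to a logarithm when $\gamma_n\ge1$. When $\gamma_n\to0$, we obtain the exact order of the remainder only for the delay orders in (iv). Theorem 2 does not settle the case $s=s^*$.*
- *For $b$-balanced orders with fixed $b$, constant weight and $s<d/2$, the criterion is exact. A uniform remainder $o_p(n^{-1/2})$ is attainable if and only if $w/n^{d/(4s)}\to\infty$.*
- *The lower bounds are minimax statements over $\mathcal P$, and the laws that prove them are not stationary. They do not apply to smaller classes defined by a mixing rate.*

Assumption (A4) excludes serially correlated errors, which EGB allow. The next result covers that case by a compactness argument of Donsker type. Its estimator has no bandwidth and does not use $s$.

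PROPOSITION **1** *Let $(X_t,Y_t)$ be stationary and ergodic, and assume (A3) with $s>d/2$. Let $\varphi$ vanish outside $[0,1]^d$, with $\mathbb E\varphi^2(X_1)<\infty$. Suppose that, for some $C_0$, all $n$ and all measurable $g$ with $|g|\le1$,*

$$
\mathbb E\Big(\sum_{t=1}^n\epsilon_t\varphi^2(X_t)g(X_t)\Big)^2\le C_0n. \tag{7}
$$

*Use polynomials of degree $\lfloor d/2\rfloor$, and define $T_n$ with $\hat Q=\mathrm{RSS}\big(I,(\psi_j/(j+1))_{j\ge0},\sqrt n\big)$. Then $T_n(\theta)=\Lambda_n(\theta)+o_p(n^{-1/2})$. If (A1) holds and $\hat\theta-\theta^*=o_p(n^{-1/4})$, then (6) holds.*

Suppose that $\mathbb E(\epsilon_t\mid X_t)=0$. By Davydov's (1968) inequality, the covariance at lag $t$ of the summands in (7) is at most a constant times $\alpha(t)^{1-2/\nu}\|\epsilon_1\varphi^2(X_1)\|_\nu^2$ in absolute value. So (7) holds under strong mixing if, for some $\nu>2$, this moment is finite and $\sum_t\alpha(t)^{1-2/\nu}<\infty$. Both follow from the assumptions of EGB. Their passage from $\theta^*$ to $\hat\theta$ leaves a term $o_p(\|\hat\theta-\theta^*\|)$, and so uses root-$n$ consistency of $\hat\theta$, which is more than we require.

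## 4 Feedback Patterns and the Closeness of a Parametric Approximation

### 4.1 Examples

Suppose that $c_k=n^{f(x)+o(1)}$ uniformly for $k=n^x$, with $f$ continuous. Then (1) becomes

$$
s^*=\frac d2\max_{1/2\le x\le1}\frac{f(x)-1/2}{x}.
$$

This gives Table 1. On the lattice $\{1,\dots,n^{1/r}\}^r$, a chain has at most $rn^{1/r}$ points, and the lines parallel to one axis are chains that cover the lattice.

Table 1: *Critical smoothness for some feedback patterns, with $0<g<1$.*

| Feedback pattern | Order of $c_k$ | $s^*$ |
|---|---|---|
| None | $\min(n,k)$ | $d/4$ |
| Within each of $n^g$ series of equal length | $\min(n,kn^{1-g})$ | $d/\max(4g,2)$ |
| Along one series, with delay $n^g$ | $\min(n,kn^{1-g})$ | $d/\max(4g,2)$ |
| Coordinatewise order on a lattice of dimension $r\ge2$ | $\min(n,kn^{1/r})$ | $rd/\{4(r-1)\}$ |
| Within one series of length $n^g$, and none elsewhere | $\min(n,n^g+k)$ | $d\max(1/4,g-1/2)$ |
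| Total order | $n$ | $d/2$ |

The height alone does not determine the threshold. One series of length $n^{3/4}$ inside a cross-section leaves it at $d/4$, whereas a panel made of such series raises it to $d/2$.

### 4.2 The inadequacy index

Let the observations share a marginal law that does not depend on $n$, with $0<S^2=\mathbb E[Y_1^2(\theta^*)\varphi^2(X_1)]<\infty$. The inadequacy index of EGB is $\zeta^2=T(\theta^*)/S^2$. Put

$$
\hat\zeta^2=\frac{T_n(\hat\theta)}{S_n^2(\hat\theta)},\qquad \xi_t=\frac{[(1-\zeta^2)Y_t^2(\theta^*)-\epsilon_t^2]\varphi^2(X_t)}{S^2}.
$$

COROLLARY **1** *Assume the conditions that give (6) in Theorem 2 or in Proposition 1. If $S_n^2(\theta^*)\to S^2$ in probability and $n^{-1/2}\sum_t\xi_t=O_p(1)$, then*

$$
\hat\zeta^2-\zeta^2=n^{-1}\sum_t\xi_t+o_p(n^{-1/2}).
$$

Indeed, (4), (6) and Lemma 1 give $T_n(\hat\theta)-\zeta^2S_n^2(\hat\theta)=S^2n^{-1}\sum_t\xi_t+o_p(n^{-1/2})$, and it remains to divide by $S_n^2(\hat\theta)$. Any root-$n$ central limit theorem for the $\xi_t$ therefore passes to $\hat\zeta^2$. This is the expansion on which EGB base their validation test.

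## 5 Appendix

Write $e_t=\varphi(X_t)\epsilon_t$ and $\|z\|_B^2=\langle z,Bz\rangle$. We begin with two elementary facts.

Let $\bar m_j$ equal, on each cube of level $j$, the Taylor polynomial of $m$ of degree $p$ at the centre of that cube. Put $\bar m_{-1}=0$. Taylor's theorem and the equivalence of norms on polynomials of degree $p$ give, on $[0,1]^d$,

$$
\|m-\bar m_j\|_\infty\le C2^{-js},\qquad \bar m_j-\bar m_{j-1}=\langle b_j,\psi_j\rangle,\qquad \|b_j\|^2\le C2^{j(d-2s)}. \tag{8}
$$

Next, consider a ridge regression with response $y=\Psi\beta+z$, where $\beta$ may lie in $\ell^2$. Put $V=\Psi^T\Psi+\lambda\,\mathrm{Id}$. Then

$$
\big|\mathrm{RSS}-\|z\|^2\big|\le5\big(\|\Psi^Tz\|_{V^{-1}}^2+\lambda^2\|\beta\|_{V^{-1}}^2\big). \tag{9}
$$

To see this, call the two terms in parentheses $a^2$ and $b^2$. The vector $h=\hat\beta-\beta$ equals $V^{-1}(\Psi^Tz-\lambda\beta)$, so $\|\Psi h\|\le\|h\|_V\le a+b$. The left side of (9) equals $|\|\Psi h\|^2-2\langle\Psi^Tz,h\rangle|$, which is at most $(a+b)^2+2a(a+b)\le5(a^2+b^2)$.

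**Proof of Lemma 1**

With probability tending to one, $\hat\theta$ is interior to the ball in (A1), so the gradient of $S_n^2$ vanishes at $\hat\theta$. On that ball the Hessian of $S_n^2$ is bounded by a constant times $n^{-1}\sum_t(1+|Y_t|)\varphi^2(X_t)$. A second-order expansion around $\hat\theta$ gives the result. □

**Proof of Lemma 2(a)**

Assume that $J$ is not empty, and relabel it $1,\dots,|J|$ in an order that extends $\prec$. The σ-field generated by $X_t$ and the earlier observations of $J$ is contained in $\mathcal F_t$. Given this σ-field, $e_t$ has mean zero and variance at most $\sigma^2$.

Let $\Psi$ have rows $v_t=\varphi(X_t)(2^{-js}\psi_j(X_t))_{j\le j_1}$, and put $\beta=(2^{js}b_j)_{j\le j_1}$. Then $y=\Psi\beta+e+f$, where $f_t=\varphi(X_t)(m-\bar m_{j_1})(X_t)$. By (8) and the choice of $j_1$,

$$
\|\beta\|^2+\|f\|^2\le C2^{j_1d},\qquad \mathbb E\langle e,f\rangle^2\le C2^{j_1d}.
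$$

Apply (9) with $z=e+f$ and $\lambda=1$, and use $\|\Psi^Tf\|_{V^{-1}}\le\|f\|$. This gives

$$
\mathbb E|\hat Q_1(J)-Q(J)|\le C2^{j_1d}+10\,\mathbb E\|\Psi^Te\|_{V^{-1}}^2 .
$$

Put $V_t=\mathrm{Id}+\sum_{u\le t}v_uv_u^T$ and $Z_t=\sum_{u\le t}e_uv_u$. Since $V_t^{-1}\le V_{t-1}^{-1}$,

$$
\mathbb E\|Z_t\|^2_{V_t^{-1}}\le\mathbb E\|Z_{t-1}\|^2_{V_{t-1}^{-1}}+\sigma^2\,\mathbb E\|v_t\|^2_{V_t^{-1}}.
$$

Moreover, $\|v_t\|^2_{V_t^{-1}}=1-\det V_{t-1}/\det V_t\le\ln(\det V_t/\det V_{t-1})$. Summing over $t$ gives $\mathbb E\|\Psi^Te\|^2_{V^{-1}}\le\sigma^2\mathbb E\ln\det V$.

The $q2^{jd}$ diagonal entries of $\Psi^T\Psi$ at level $j$ sum to at most $q|J|2^{-2js}$. By Hadamard's inequality and the concavity of the logarithm,

$$
\ln\det V\le\sum_{j\le j_1}q2^{jd}\ln\big(1+2^{(j_1-j)(2s+d)}\big)\le C2^{j_1d}.
$$

Finally, $2^{j_1d}\le C|J|^{1/(1+\tau)}$. □

Part (b) needs the following deterministic fact about a single cube.

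LEMMA **3** *For any set $S$ as in Section 2.3, at most $8q$ indices are unresolved. Let $\Pi$ be the coordinate projection on the resolved indices. The scores sum to $y^TR_1^TR_2y$, where $R_1$ and $R_2$ depend only on the covariates in $S$ and have these properties:*

- *both annihilate every vector $(\langle b,v_t\rangle)_{t\in S}$;*
- *$R_1^TR_2-\Pi$ has zero diagonal;*
- *$\|R_1\|_{\rm op}$, $\|R_2\|_{\rm op}$ and $\|R_1^TR_2-\Pi\|_F$ are bounded by a constant that depends only on $q$.*

*Proof.* For $t\in S_i$, the leverage of $v_t$ in the matrix with rows $(v_u)_{u\in S_i}$ is the least value of $\|a\|^2$ subject to $\sum_{u\in S_i}a(u)v_u=v_t$. If $a(t)=x$, the least cost is $x^2+(1-x)^2\rho_{t,i}$. Minimizing over $x$ shows that the leverage is $\rho_{t,i}/(1+\rho_{t,i})$. When $\rho_{t,i}=\infty$, the constraint forces $x=1$ and the formula still holds. The leverages sum to the rank, which is at most $q$.

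Assign the indices to $S_1$ and $S_2$ by independent fair coins. Since $\rho_{t,i}$ does not depend on the coin of $t$, the expectation of $\sum_{t\in S}\rho_{t,i}/(1+\rho_{t,i})$ is at most $2q$ for each $i$. The minimizing split therefore satisfies

$$
\sum_{t,i}\frac{\rho_{t,i}}{1+\rho_{t,i}}\le4q.
$$

It follows that at most $8q$ indices are unresolved, and that the $\rho_{t,i}$ of the resolved indices sum to at most $8q$.

Let $H_i$ have row $a_{t,i}$ for resolved $t$, and zero rows elsewhere. Put $R_i=\Pi-H_i$. The first property is the definition of $a_{t,i}$. For the second, write

$$
R_1^TR_2-\Pi=H_1^TH_2-H_1^T\Pi-\Pi H_2 .
$$

Each term has zero diagonal, because $a_{t,i}(t)=0$ and $S_1\cap S_2=\emptyset$. The third property follows from $\|H_i\|_F^2\le8q$. □

**Proof of Lemma 2(b)**

Fix a layer $A$, and write $y=\mu+e$ on $A$, with $\mu_t=\varphi(X_t)m(X_t)$. Discarded indices have $\mu_t=e_t=0$ and play no role. The scores of $A$ sum to $y^TM_Ay$, where

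$$
M_A=\sum_{j=0}^{j_2}M_j+\Pi' .
$$

Here $M_j$ is block diagonal, with one block from Lemma 3 for each cube of level $j$, and $\Pi'$ projects on the at most $8q$ indices left at the end. Each index is scored once, so $M_A$ has unit diagonal. Lemma 3 also gives

$$
\|M_A-\mathrm{Id}\|_F\le C\sum_{j\le j_2}2^{jd/2}\le C\sqrt K. \tag{10}
$$

Let $n_j$ be the number of indices that enter level $j$. Then $n_{j_2}\le|A|$, and $n_j\le8q2^{(j+1)d}$ for $j<j_2$. By Lemma 3 we may replace $m$ by $m-\bar m_j$ on either side of $M_j$. So (8) gives

$$
|\mu^TM_j\mu|+\|M_j\mu\|^2+\|M_j^T\mu\|^2\le Cn_j2^{-2js}.
$$

Since $s<d/2$, the resulting bounds $C2^{j(d-2s)}$ for $j<j_2$ grow geometrically, and so do their square roots. Also $\|\Pi'\mu\|\le C$. Hence

$$
|\mu^TM_A\mu|+\|(M_A+M_A^T)\mu\|^2\le C\big(|A|K^{-\tau}+K^{1-\tau}\big). \tag{11}
$$

There are at most $r/w$ layers and $K\le w$. So the right sides of (11) sum to at most $CrK^{-\tau}$.

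List $J$ layer by layer, and write $u<t$ if $u$ comes earlier in the list. Let $\mathcal G_t$ be generated by the earlier responses and by the covariates of all layers up to and including that of $t$. If $t\prec u\in J$, then $u$ lies in a later layer. Therefore $\mathcal G_t\subset\mathcal F_t$. With $\bar M_A=M_A+M_A^T$,

$$
\hat Q_2(J,K)-Q(J)=\sum_A\mu^TM_A\mu+\sum_A\sum_{t\in A}(\bar M_A\mu)_te_t+\sum_A\sum_{t\in A}e_t\sum_{u\in A,\,u<t}(\bar M_A)_{tu}e_u .
$$

The matrix $M_A$ is $\mathcal G_t$-measurable for every $t\in A$. The last two terms are thus sums of martingale differences, and so is the innermost sum. By (11) and (10), the second moments of these two terms are at most $CrK^{-\tau}$ and $C(r/w)K$. As $rK^{-\tau}\ge1$,

$$
\mathbb E|\hat Q_2(J,K)-Q(J)|\le C\big(rK^{-\tau}+\sqrt{rK/w}\big).
$$

The second term is at most the first, because $K^{1+2\tau}\le rw$. The first equals $\max\{G,(r^\tau G)^{1/(1+2\tau)}\}$. □

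The lower bounds rest on the next lemma. In its proof, each covariate is placed where one fixed function equals the current posterior mean of a random function.

LEMMA **4** *Let $\varphi$ be the indicator of $[0,1]^d$. Let $G_1,\dots,G_K$ be disjoint subsets of $I$, each of size at most $N$, with $n'$ elements in total. Let $W$ be the number of unordered incomparable pairs that lie in a common $G_j$. Put*

$$
a=\min(K^{-\tau},N^{-1},W^{-1/2}),\qquad 0^{-1/2}=\infty .
$$

*If $n'a\ge C$, then for every statistic $\tilde Q$ there is a law in $\mathcal P$ such that $P(|\tilde Q-Q(I)|\ge cn'a)\ge1/4$. Under this law, $X_t\in[0,1]^d$ and $\mathbb E\,m(X_t)=0$ for all $t$.*

*Proof.* By rescaling the responses we may take $\sigma=1$. Put $\delta^2=\eta a$, where $\eta\le1/64$ is a small constant.

*The functions.* Take $2K$ cubes $B_{j,\omega}\subset[0,1]^d$, indexed by $j\le K$ and $\omega=\pm1$, with disjoint interiors and side $h=1/\lceil(2K)^{1/d}\rceil$. Let $\chi$ be smooth, compactly supported in $(0,1)^d$, and equal to one on $[1/4,3/4]^d$. For $\mu\in\{-\delta,\delta\}^K$ and $x\in B_{j,\omega}$ with rescaled coordinate $x'$, put

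$$
g_\mu(x)=\omega\mu_j\chi(x'),\qquad g_0(x)=4\omega\delta(x'_1-\tfrac12)\chi(x').
$$

Both functions are zero elsewhere. The bumps have disjoint supports and $\delta\le C\sqrt\eta\,h^s$, so all these functions lie in $\mathcal H(s,L)$ when $\eta$ is small. For $|z|\le\delta$, let $x(j,\omega,z)$ be the point of $B_{j,\omega}$ with rescaled coordinate $(\frac12+\frac z{4\delta},\frac12,\dots,\frac12)$. At this point $g_\mu=\omega\mu_j$ and $g_0=\omega z$.

*A posterior mean.* Let $\mu_1$ be uniform on $\{-\delta,\delta\}$. Given $\mu_1$, let $B_1,B_2,\dots$ be independent signs with mean $\mu_1$. The posterior mean $\pi_i=\pi(B_1,\dots,B_i)$ of $\mu_1$ is a symmetric function, with $\pi_0=0$. Bayes' formula gives

$$
\pi_{i+1}-\pi_i=\frac{(\delta^2-\pi_i^2)B_{i+1}}{1+\pi_iB_{i+1}}.
$$

This martingale increment has conditional variance $(\delta^2-\pi_i^2)^2/(1-\pi_i^2)\le\delta^4$. Hence

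$$
\mathbb E(\pi_{i'}-\pi_i)^2\le(i'-i)\delta^4,\qquad i\le i'. \tag{12}
$$

*The laws.* Let $m$ be $g_0$ or some $g_\mu$. Outside the groups, set $X_t=0$ and $Y_t=0$. For the other indices, take mutually independent fair signs $\omega_t$ and uniform variables $U_t$. Proceed along a fixed total order that extends $\prec$. For $t\in G_j$, put

$$
z_t=\pi(Y'_u:u\in G_j,\ u\prec t),\qquad X_t=x(j,\omega_t,z_t).
$$

Use $U_t$ to draw a sign $Y'_t$ with mean $\omega_tm(X_t)$, and set $Y_t=\omega_tY_t'$. Call the resulting laws $P_0$ and $P_\mu$.

By transitivity, $(X_u,Y_u)$ involves $U_t$ only if $u=t$ or $t\prec u$, and $X_t$ does not involve $U_t$. So $U_t$ is independent of $\mathcal F_t$, and (A4) holds. The conditional mean of $Y'_t$ is $z_t$ under $P_0$ and $\mu_j$ under $P_\mu$. In both cases the vector $Y'$ is independent of the vector $\omega$, which gives $\mathbb E\,m(X_t)=0$. The sample is the same function of $(\omega,Y')$ under all these laws.

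*Closeness.* Let $\bar P$ be the mixture of the $P_\mu$ with $\mu$ uniform. Under $\bar P$, the mean of $Y'_t$ given all earlier $Y'_u$ is

$$
z'_t=\pi(Y'_u:u\in G_j,\ u\text{ earlier than }t).
$$

The indices used in $z_t'$ but not in $z_t$ are incomparable with $t$. The Kullback–Leibler divergence between signs with means $z'$ and $z$ is at most $(z'-z)^2/(1-z^2)$. The chain rule and (12) give

$$
\mathrm{KL}(\bar P,P_0)\le\sum_t\frac{\bar{\mathbb E}(z_t'-z_t)^2}{1-\delta^2}\le2W\delta^4\le2\eta^2 .
$$

By Pinsker's inequality, the total variation distance is at most $\eta\le1/4$.

*Separation.* Let $Q^0=\sum_t(Y_t-g_0(X_t))^2$. This is a statistic, and it equals $Q(I)$ under $P_0$. Under $P_\mu$, with $j(t)$ the group of $t$ and sums taken over the groups,

$$
Q^0-Q(I)=\sum_t(\mu_{j(t)}-z_t)^2+2\sum_t(Y'_t-\mu_{j(t)})(\mu_{j(t)}-z_t).
$$

The first sum is at least $n'\delta^2/2-\sum_tz_t^2$. By (12), $\bar{\mathbb E}\sum_tz_t^2\le n'N\delta^4\le\eta n'\delta^2$. Given $\mu$, the second term is a martingale with variance at most $16n'\delta^2$. Apply the inequalities of Markov and Chebyshev, each at level $n'\delta^2/8$. Under the joint law of $\mu$ and the sample,

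$$
\bar P\big(Q^0-Q(I)<n'\delta^2/4\big)\le8\eta+\frac{1024}{n'\delta^2}\le\frac14,
$$

provided that $n'a$ is large enough.

Let $E=\{|\tilde Q-Q^0|<n'\delta^2/8\}$. The event $|\tilde Q-Q(I)|\ge n'\delta^2/8$ has probability $1-P_0(E)$ under $P_0$, and at least $\bar P(E)-1/4$ under $\bar P$. These two numbers sum to at least $1/2$. So the event has probability at least $1/4$ under $P_0$ or under some $P_\mu$. □

**Proof of Theorem 1**

By (4), it is enough to bound errors in estimating $Q(I)$ and to divide them by $\sqrt n$.

(i) Consider a step of Section 2.4 with $k_i>\Gamma$. Definition (3) forces $c_{k_i}k_i^{-\tau}\le\Gamma$. Therefore

$$
c_{k_i}(R)\le\Gamma k_i^\tau\le r_i/2 .
$$

By (2), the antichains with fewer than $k_i$ elements contain at most $r_i/2$ indices, and there are at most $r_i/(2k_i)$ other antichains. Thus $r_{i+1}\le r_i/2$, and $I_i$ is nonempty with height at most $r_i/k_i$. In particular $k_i\le r_i$, and there are at most $1+\log_2n$ such steps.

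Since $k_i\ge\frac12\{r_i/(2\Gamma)\}^{1/\tau}$ and $\tau<1$, we have $r_ik_i^{-\tau}\le4\Gamma$. Lemma 2(b), with $r=r_i$ and $w=k_i$, bounds the error on $I_i$ by $C\{\Gamma+(r_i^\tau\Gamma)^{1/(1+2\tau)}\}$.

At the final step, $\{|I_0|/(2\Gamma)\}^{1/\tau}<\Gamma+1\le2\Gamma$. So $|I_0|\le4\Gamma^{1+\tau}$, and Lemma 2(a) bounds the error on $I_0$ by $C\Gamma$. Summing, and using $r_i\le2^{1-i}n$, we obtain

$$
\mathbb E|\hat Q-Q(I)|\le C\big\{\Gamma\ln(2n)+(n^\tau\Gamma)^{1/(1+2\tau)}\big\}.
$$

The last term equals $\sqrt n\,\gamma_n^{1/(1+2\tau)}$.

(ii) Let $k$ attain the maximum in (3). Choose $k$ disjoint chains, possibly empty, with $n'=\min(c_k,\lfloor k^{1+\tau}\rfloor)$ elements in total. Cut them into chains of size at most $N=\lceil k^\tau\rceil$. This needs at most $k+n'/N\le2k$ pieces. Apply Lemma 4 with $K=2k$ and $W=0$. Then $a\ge k^{-\tau}/2$, so

$$
n'a\ge\Gamma/4\ge n^{1-\tau}/4 .
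$$

This exceeds the constant in Lemma 4 for $n\ge n_0$.

(iii) Put $k_0=\max(w,n^{1/(1+\tau)})$. From $c_k\le\min(n,kn/w)$ and $\tau<1$, we get $\Gamma\le nw^{-\tau}$ and $\Gamma\le n^{1/(1+\tau)}$. That is, $\Gamma\le nk_0^{-\tau}$. Taking $k=\lceil k_0\rceil$ in (3) gives $\Gamma\ge bnk_0^{-\tau}/2$. For the upper bound on the error, apply Lemma 2(a) to $I$ if $w\le n^{1/(1+\tau)}$. Otherwise apply Lemma 2(b) to $I$, with $r=n$.

(iv) Here $c_1=\lceil n/D\rceil$, so $D/2\le w\le D$. The residue classes modulo $D$ are chains, and the $\lceil w\rceil$ largest cover at least $n/2$ indices. So the order is $\frac12$-balanced.

If $D\le n^{1/(2\tau)}$, then $\gamma_n\ge c$ by (iii), and the claim follows from (ii). Otherwise put $K=\lceil(nD)^{1/(1+2\tau)}\rceil$. Then $n^{1/(1+\tau)}\le n^{1/(2\tau)}\le K\le D$. Take the residue classes modulo $K$ as the groups in Lemma 4. They satisfy

$$
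n'=n,\qquad N=\lceil n/K\rceil\le2K^\tau,\qquad W\le nD/K\le K^{2\tau}.
$$

Hence $n'a\ge nK^{-\tau}/2$. This is at least $n^{1-\tau}/2$, and by (iii) it is of order $\sqrt n\,\gamma_n^{1/(1+2\tau)}$. Together with (ii), this proves the claim. □

**Proof of Theorem 2**

Put $\kappa=2s^*/d$. The choice $k=n$ in (1) gives $\kappa\ge1/2$, and $c_k\le n$ gives $\kappa\le1$.

(i) Suppose first that $\kappa<\tau<1$. Fix $\kappa'\in(\kappa,\tau)$ and put $k_0=\lceil\sqrt n\rceil$. For large $n$, we have $c_k\le\sqrt n\,k^{\kappa'}$ for all $k\ge k_0$. For these $k$,

$$
c_kk^{-\tau}\le n^{1/2-(\tau-\kappa')/2}.
$$

For $k<k_0$,

$$
\min(k,c_kk^{-\tau})\le c_{k_0}^{1/(1+\tau)}\le2n^{(1+\kappa')/(2+2\tau)}.
$$

So $\gamma_n$ is bounded by a negative power of $n$, and Theorem 1(i) gives the first claim.

If $\tau=1>\kappa$, use the inclusion $\mathcal H(s,L)\subset\mathcal H(s',CL)$ for $s'<s$. If $\tau>1$, use Lemma 2(a) and $1/(1+\tau)<1/2$. Finally, (6) follows from Lemma 1, whose moment condition holds by (A2)–(A4).

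(ii) Fix $\kappa'\in(\tau,\kappa)$ and put $\varepsilon'=(\kappa'-\tau)/4$. For infinitely many $n$ there is $k\ge\sqrt n$ with $c_k\ge\sqrt n\,k^{\kappa'}$. Let $k'=\lceil kn^{\varepsilon'}\rceil$. Then $k'\ge n^{1/2+\varepsilon'}$ and

$$
c_{k'}(k')^{-\tau}\ge\tfrac12\sqrt n\,k^{\kappa'-\tau}n^{-\varepsilon'}\ge\tfrac12n^{1/2+\varepsilon'}.
$$

Thus $\gamma_n\ge n^{\varepsilon'}/2$, and Theorem 1(ii) gives the claim with $\varepsilon=\varepsilon'/2$. For the family of constants, $\theta^*=0$ under all the laws in the restricted supremum of Theorem 1(ii). □

**Proof of Proposition 1**

We may assume that $s\le\lfloor d/2\rfloor+1$. Let $v_t=\varphi(X_t)(\psi_j(X_t)/(j+1))_{j\ge0}\in\ell^2$, so that $\mathbb E\|v_1\|^2<\infty$. By (8) and $s>d/2$, the vector $\beta=((j+1)b_j)_{j\ge0}$ lies in $\ell^2$, and $y_t=\langle\beta,v_t\rangle+e_t$.

By the ergodic theorem for Hilbert–Schmidt operators, $\hat\Sigma=n^{-1}\sum_tv_t\otimes v_t$ converges almost surely in norm to $\Sigma=\mathbb E(v_1\otimes v_1)$. Let $H$ be the orthogonal complement of $\ker\Sigma$, with projection $\Pi_H$. Each $v_t$ lies in $H$ almost surely, so we may replace $\beta$ by $\Pi_H\beta$. Put

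$$
Z_n=n^{-1/2}\sum_te_tv_t\in H,\qquad B_n=(\mathrm{Id}+\sqrt n\,\hat\Sigma)^{-1}.
$$

With $\lambda=\sqrt n$, inequality (9) reads

$$
n^{-1/2}|\hat Q-Q(I)|\le5\big(\|Z_n\|_{B_n}^2+\|\beta\|_{B_n}^2\big).
$$

Fix a level $j$ and a monomial. Apply (7) to the sum of its copies on the cubes of level $j$, multiplied by signs, and average over all choices of signs. This shows that the level-$j$ block of $Z_n$ has expected squared norm at most $qC_0/(j+1)^2$. Let $F_j$ project on the levels up to $j$. Then $\|Z_n\|=O_p(1)$, and $\sup_n\mathbb E\|Z_n-F_jZ_n\|^2\to0$ as $j\to\infty$.

The contractions $D_M=(\mathrm{Id}+M\Sigma)^{-1/2}\Pi_H$ tend strongly to zero as $M\to\infty$. Since $F_j$ has finite rank, $\|D_MF_j\|_{\rm op}\to0$ for each $j$. For $z\in H$ and $M\le\sqrt n$,

$$
\|z\|_{B_n}^2\le\langle z,(\mathrm{Id}+M\hat\Sigma)^{-1}z\rangle\le\big(\|D_MF_j\|_{\rm op}\|z\|+\|z-F_jz\|\big)^2+M\|\hat\Sigma-\Sigma\|_{\rm op}\|z\|^2 .
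$$

Take $z=Z_n$ and $z=\beta$. Let $n\to\infty$, then $M\to\infty$, then $j\to\infty$. This gives $\hat Q-Q(I)=o_p(\sqrt n)$, which is the first claim. Condition (7) with $n=1$ implies $\mathbb E[|\epsilon_1|\varphi^2(X_1)]<\infty$. So Lemma 1 applies and gives (6). □
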